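\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{question}{Question}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hinit}{\mathcal{H}_{\mathrm{init}}}
\newcommand{\Hsum}{\mathcal{H}_{\mathrm{sum}}}
\DeclareMathOperator{\VC}{VCdim}
\DeclareMathOperator{\Ldim}{Ldim}

\begin{document}

\title{On computable learnability up to encoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how far failures of computable PAC (CPAC) learning can be repaired by choosing a different encoding of the domain. First, we show that every class of finite VC dimension on a set $\X$ is learnable by a real-number machine, under some encoding of instances as sequences of reals, if and only if $|\X|\leq\aleph_1$. On the real line, this version of the fundamental theorem of PAC learning is therefore equivalent to the continuum hypothesis. For classes of finite Littlestone dimension on fewer than $\aleph_\omega$ reals, a Turing machine suffices in the realizable case. Second, we exhibit a Borel class of VC dimension at most 2 whose CPAC learnability up to encoding is independent of ZFC, and differs between two models with the same reals. In suitable models of $2^{\aleph_0}=\aleph_k$, the optimal sample complexity of computable learners for this class is $\Theta(k)$.
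\end{abstract}

\maketitle

\section{Introduction}

If no algorithm learns a PAC learnable class, is the class to blame, or the way its instances were written down? The theory of computable PAC (CPAC) learning of \citet{AABLU20} takes instances to be natural numbers from the start. Within this theory, \citet{Ste22} proved that a class $\Hinit$ of VC dimension 1 has no computable learner, proper or improper. But $\Hinit$ is just an increasing chain of finite sets, and it becomes easy to learn once its domain is renumbered (Example \ref{ex:init}). So one may hope that the fundamental theorem of PAC learning survives in the following form: every class of finite VC dimension has a computable learner, \emph{provided the instances are suitably encoded}. Here an encoding is a feature map. It may depend on the class, but it is fixed before any data arrive, and it is applied to each instance separately.

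The question bears on one of the original motives for CPAC learning. \citet{BHMSY19} found a learning problem on the unit interval that is solvable precisely if $2^{\aleph_0}<\aleph_\omega$. They attributed this to the use of arbitrary functions as learners, and Agarwal et al.\ proposed that computable learners would exclude such results. \citet{Car21} and Sterkenburg showed that independence of ZFC does occur in the computable setting. However, as \citet[Section 5]{Ste22} stresses, the independent statements are then arithmetical, so that models can only disagree about them by disagreeing about the natural numbers. We will see that dependence on the size of the continuum returns once the encoding is left free. It does so for ordinary binary classification, and it is caused by the requirement that the learner be an algorithm.

In the first part of the paper (Section \ref{sec:fund}), we determine the domains on which the fundamental theorem holds up to encoding. For Turing machines that read binary features these are the countable sets. For machines that compute exactly with real features they are the sets of size at most $\aleph_1$ (Theorem \ref{thm:vc}). Thus for real machines and the domain $\R$, the answer to our question is equivalent to the continuum hypothesis (CH). We then show that classes of finite Littlestone dimension behave better. On any set of fewer than $\aleph_\omega$ reals, such a class is learned in the realizable case, under a suitable binary encoding, by the algorithm that predicts with the first feature that fits the sample (Theorem \ref{thm:ldim}).

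In the second part (Section \ref{sec:indep}), we turn to a single explicit class $\Hsum$. It is a Borel family of finite sets, of Littlestone dimension at most 2. If $2^{\aleph_0}<\aleph_\omega$, then the algorithm just mentioned learns it under some encoding. After adding $\aleph_\omega$ random reals, no machine of either kind learns it under any encoding (Theorem \ref{thm:indep}). Moreover, after adding $\aleph_k$ random reals to a model of CH, the number of examples that an algorithm needs is of order $k$ (Theorem \ref{thm:sample}). We end (Section \ref{sec:concl}) with what this does and does not show about the proposal of Agarwal et al.

\subsection*{Related work}
For the standard encoding of $\N$, \citet{DKRS23} characterized improper CPAC learnability by an effective VC dimension, and gave a decidable class of Littlestone dimension 1 that is not CPAC learnable. \citet{KatKra25} showed that the effective dimension can take any value above the classical one, and \citet{HarAkb24} argued that such counterexamples are necessarily unnatural. \citet{AADFT21} study computable learners on a given computable metric space; our Turing machines are learners of their kind on Cantor space. We know of no earlier work that asks whether \emph{some} encoding makes a class computably learnable. \citet{Har19} showed that the learners of Ben-David et al.\ cannot be Borel. Recently, \citet{BMM26} proved that deterministic proper learning from positive examples can be independent of ZFC for a class of VC dimension 2. Our results differ from these set-theoretic ones in that the learning task is the standard one, its solvability by some function is a theorem of ZFC, and the learners are fixed programs.

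Several of our tools are classical. The device of letting each point carry information about its countably many predecessors goes back to Sierpi\'nski, and also underlies the theorem of \citet{Dav74} on functions of two variables under CH. \citet{CohShe16} characterize stable theories by the representability of their models through unary functions and equality. Their representations are not subject to a halting requirement, but our use of Fodor's lemma and of definable types is close to theirs in spirit. In Section \ref{sec:indep} we use both directions of the characterization of the $\aleph_k$ by \citet{Kur51}, and the Cauchy--Schwarz argument of \citet{BNS92} from multiparty communication complexity.

\section{Preliminaries}\label{sec:prel}

We work in ZFC, and refer to \citet{Jec03} for set-theoretic background. We write $[n]=\{1,\dots,n\}$.

\subsection{PAC learning}
The domain $\X$ is any nonempty set, the label space is $\Y=\{0,1\}$, and a class is a nonempty set $\cH\subseteq\Y^\X$. A sample is a finite sequence of pairs from $\X\times\Y$. We write $\cH_S$ for the set of hypotheses in $\cH$ that fit the sample $S$, and say that $\cH$ \emph{realizes} $S$ if $\cH_S\neq\emptyset$. The restriction of $\cH$ to $Z\subseteq\X$ is $\cH_{|Z}$. As in \citet{BHMSY19}, all distributions $\D$ over $\X\times\Y$ have finite support, so that measurability plays no role in the definitions. The risk $L_\D(h)$ is the $\D$-probability that $h(x)\neq y$.

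\begin{definition}[PAC learning]
A function $A$ from samples to $\Y^\X$ PAC learns $\cH$ if for all $\epsilon,\delta>0$ there is an $m_0$ such that for all $m\geq m_0$ and all $\D$,
\begin{align}\label{eq:pac}
\mathrm{Prob}_{S\sim\D^m}\Big[L_\D(A(S))\leq\min_{h\in\cH}L_\D(h)+\epsilon\Big]\geq1-\delta.
\end{align}
This is the \emph{agnostic} case. In the \emph{realizable} case, \eqref{eq:pac} is only required when the minimum is 0.
\end{definition}

Learners may thus be improper. If $\VC(\cH)\leq d$, then $|\cH_{|Z}|\leq\sum_{i\leq d}\binom{|Z|}{i}\leq(|Z|+1)^d$ by Sauer's lemma. Moreover, in the realizable case any learner that returns a member of $\cH_S$ satisfies \eqref{eq:pac} with $m_0=O((d\log(1/\epsilon)+\log(1/\delta))/\epsilon)$ \citep{BEHW89}.

The \emph{Littlestone dimension} $\Ldim(\cH)$ is the greatest depth of a complete binary decision tree, with nodes labeled by instances, in which every branch is realized by $\cH$. It is at least $\VC(\cH)$, and equals the optimal mistake bound in online learning \citep{Lit88}. The \emph{dual} of $\cH$ is the class of the functions $h\mapsto h(x)$ on the domain $\cH$.

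\begin{fact}\label{fact:ldim}
Let $\Ldim(\cH)\leq d<\infty$.
\begin{enumerate}[(a)]
\item If $\cH$ realizes $S$, then for each $x$ at most one label $y$ has $\Ldim(\cH_{S,(x,y)})=\Ldim(\cH_S)$.
\item There are no label $y$ and infinite sequences $h_n\in\cH$, $x_m\in\X$ such that $h_n(x_m)=y$ iff $m\leq n$.
\item The Littlestone dimension of the dual of $\cH$ is bounded in terms of $d$. So is that of the class of pointwise sums modulo 2 of four classes of Littlestone dimension at most $d$.
\end{enumerate}
\end{fact}

Part (a) is immediate. Part (b) and the bound for the dual follow from the relation between trees and thresholds (\citealp{She90}; see \citealp{ALMM19}). For the sums, see \citet{ABMS20}.

\subsection{Computable PAC learning under an encoding}
An \emph{encoding} is a function $\nu:\X\to\R^\N$. We call $\nu(x)$ the code of $x$, and its entries the features of $x$. The encoding is \emph{binary} if all features are 0 or 1.

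We consider two kinds of machine. A \emph{Turing machine} works with a binary encoding, and reads codes from oracle tapes. A \emph{real machine} works with any encoding, and is a Turing machine with additional registers for reals, as in \citet{BSS89}. In one step it can load a rational number or a feature of an input code, add, subtract, multiply or divide, or branch on whether a register is negative, zero or positive. Every Turing machine can be viewed as a real machine.

The input to a machine $A$ consists of the labels of a sample $S$, the codes of the instances in $S$, and the code of a test instance $x$. Its output, if it halts, is a label $A_\nu(S)(x)$.

\begin{definition}[CPAC learning under an encoding]
A machine $A$ learns $\cH$ under $\nu$ if it halts for all $S$ and $x$, and $A_\nu$ PAC learns $\cH$. In the realizable case it need only halt when $\cH$ realizes $S$. The class $\cH$ is \emph{CPAC learnable up to encoding}, by a given kind of machine, if there exist such $A$ and $\nu$.
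\end{definition}

For $\X=\N$, with numbers written in unary, learning by a Turing machine is improper CPAC learning in the usual sense.

\begin{example}\label{ex:init}
The class $\Hinit$ consists of the indicator functions of the finite stages $K_0\subseteq K_1\subseteq\cdots$ of the standard enumeration of the halting set $K$. It is not improperly CPAC learnable \citep{Ste22}. Now give the elements of $K$ the numbers $0,2,4,\dots$ in their order of appearance, and give the other instances the odd numbers. Each $K_s$ becomes an initial segment of the even numbers. The class of all such segments has VC dimension 1 and a computable empirical risk minimizer. So $\Hinit$ is CPAC learnable up to encoding, by a Turing machine.
\end{example}

\subsection{Extendability to a countable class}
A simple source of encodings is a countable class that can imitate $\cH$ on every finite set.

\begin{definition}
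A class $\cH$ is \emph{$d$-extendable} if there is a countable class $\G$ on the same domain that realizes every sample realized by $\cH$, and that has $|\G_{|Z}|\leq(|Z|+1)^d$ for all finite $Z$.
\end{definition}

\begin{fact}\label{fact:first}
If $\cH$ is $d$-extendable for some $d$, then it is CPAC learnable up to encoding in the realizable case, by a Turing machine.
\end{fact}

Indeed, list $\G=\{g_j\}_{j\in\N}$ and put $\nu(x)=(g_j(x))_j$. The machine searches for the first feature that agrees with all labels in the sample, and returns that feature of the test instance. This is a consistent learner for $\G$, which has finite VC dimension. Every distribution that is realizable for $\cH$ is realizable for $\G$.

\section{The fundamental theorem up to encoding}\label{sec:fund}

\subsection{Classes of finite VC dimension}
We start with a sufficient condition. Its proof combines the one-inclusion predictor of \citet{HLW94} with the reduction from agnostic to realizable learning of \citet{HKLM22}.

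\begin{lemma}\label{lem:trace}
Let $\VC(\cH)=d<\infty$, and fix a linear order on $\X$. Suppose a machine computes, from the codes of any $x_1,\dots,x_n$, the order relations among them and the set $\{(h(x_1),\dots,h(x_n)):h\in\cH\}$. Then a machine of the same kind learns $\cH$ under this encoding.
\end{lemma}
\begin{proof}
For finite $Z\subseteq\X$, join two members of $\cH_{|Z}$ by an edge if they differ in exactly one instance. Haussler et al.\ prove that this graph has an orientation with all out-degrees at most $d$. Listing $Z$ in increasing order, the machine can find the first orientation with least maximal out-degree. This orientation depends only on $Z$.

Define a predictor $B$ as follows. Given $S$ and $x$, let $Z$ consist of $x$ and the instances in $S$. At most two members of $\cH_{|Z}$ fit $S$. If there is none, predict 0. If there is one, predict with it. If there are two, predict with the head of the edge between them. For any $m+1$ instances labeled by $h\in\cH$, at most $d$ are predicted wrongly from the others, as the mistakes correspond to distinct edges leaving the restriction of $h$. By exchangeability, $B$ trained on $m$ random instances labeled by $h$ disagrees with $h$ on a further random instance with probability at most $d/(m+1)$.

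Given a sample of length $M$, let $m=\lfloor\sqrt M\rfloor$. Train $B$ on each of the $2^m$ labelings of the first $m$ instances, and predict with the first of these candidates that has least error on the remaining examples. Let $h^*\in\cH$ have minimal risk. By Markov's inequality, the candidate trained on the labels of $h^*$ has risk at most $L_\D(h^*)+\epsilon/3$, except with probability $3d/(\epsilon(m+1))$. By Hoeffding's inequality, the errors of all candidates are within $\epsilon/3$ of their risks, except with probability $2^{m+1}\exp(-2(M-m)\epsilon^2/9)$. Both bounds tend to 0 and do not depend on $\D$.
\end{proof}

Next we give a necessary condition, on which all our negative results rest. Like Sterkenburg's extraction of a missing labeling from a computable learner, it starts from the No-Free-Lunch argument. The further point is that, since the features are arbitrary anyway, arithmetic can be traded for equality tests.

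Say that a machine \emph{succeeds with $m$ examples} under $\nu$, where $m\geq1$, if it halts on all realized samples of length $m$ and all test instances, and satisfies \eqref{eq:pac} for this $m$ in the realizable case with $\epsilon=\delta=1/8$. For $p\in\Y^n$, let
\begin{align*}
R_p:=\{(x_1,\dots,x_n)\in\X^n:\cH\textrm{ realizes }((x_1,p_1),\dots,(x_n,p_n))\}.
\end{align*}
Given functions $f_0,f_1,\ldots:\X\to\R$, a \emph{cell} is a subset of $\X^n$ defined by a conjunction of finitely many conditions. Each is an \emph{interval condition} $f_j(x_i)\in I$, with $I$ an open interval with rational endpoints, or an \emph{equality condition} $f_j(x_i)=f_k(x_l)$. There are only countably many such definitions.

\begin{lemma}\label{lem:cells}
Suppose a real machine succeeds for $\cH$ with $m$ examples under some encoding, and let $n=2m$. Then there are functions $f_j:\X\to\R$, and unions of cells $U_p\subseteq\X^n$ for $p\in\Y^n$, such that
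\begin{align}\label{eq:cells}
R_p\subseteq U_p\ \textrm{ for all }p,\qquad\textrm{and}\qquad\bigcap_{p}U_p=\emptyset.
\end{align}
For a Turing machine, the cells need no equality conditions.
\end{lemma}
\begin{proof}
Given $\bar x\in\X^n$ and $p$, consider for each $(i_1,\dots,i_m,i)\in[n]^{m+1}$ the run on the sample $((x_{i_1},p_{i_1}),\dots,(x_{i_m},p_{i_m}))$ and test instance $x_i$. Call the run wrong if its output is not $p_i$. Put $\bar x\in U_p$ if all these runs halt and less than a quarter of them are wrong.

If $\bar x\in R_p$, then the distribution of $(x_i,p_i)$ for uniform $i$ is realizable. The fraction of wrong runs is the expected risk, which is at most $\frac18+\frac78\cdot\frac18<\frac14$. So $R_p\subseteq U_p$. Now suppose $\bar x$ were in every $U_p$, and choose $p$ and the indices uniformly at random. With probability at least $1/2$ we have $i\notin\{i_1,\dots,i_m\}$, and then the output is independent of $p_i$. So on average at least a quarter of the runs are wrong, a contradiction.

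It remains to choose the $f_j$ such that each $U_p$ is a union of cells. For a Turing machine we take the features themselves, since finitely many halting runs read finitely many bits.

For a real machine, fix a transcendence basis $T$ of $\R$ over $\mathbb{Q}$. Every real $r$ is a root of a nonzero polynomial over $\mathbb{Q}[T]$. So we can write $r=g_r(t_r)$, where $t_r$ is a finite tuple from $T$, and $g_r$ is a total function that is definable without parameters in the ordered field $\R$. (It selects the appropriate root, and is 0 where that is not possible.) Number the countably many such functions. Let the values $f_j(x)$ list, for each feature $r$ of $x$, the number of $g_r$ and the entries of $t_r$, padded with zeros.

Take $\bar x\in U_p$. Its runs read only the first $N$ features of each $x_i$, for some $N$. Let $u=(u_1,\dots,u_s)$ list the distinct elements of $T$ in the tuples $t_r$ of these features. The vector of these features is then $G(u)$, for a map $G$ assembled from the $g_r$. Consider the set of $u'\in\R^s$ for which every run follows the same path on $G(u')$ as on $G(u)$. This set is definable without parameters. By Tarski's quantifier elimination, membership in it depends only on the signs of finitely many nonzero polynomials over $\mathbb{Q}$. None of these vanishes at the algebraically independent tuple $u$, so the set contains an open rational box around $u$.

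Now form the cell which says that, for the first $N$ features, the function numbers are those of $\bar x$, the entries that are equal for $\bar x$ are equal, and each entry lies in the corresponding side of the box. This cell contains $\bar x$. Each of its members has a feature vector $G(u')$ with $u'$ in the box, and so belongs to $U_p$.
\end{proof}

\begin{theorem}\label{thm:vc}
The following hold in both the agnostic and the realizable case.
\begin{enumerate}[(a)]
\item Every class of finite VC dimension on $\X$ is CPAC learnable up to encoding by a Turing machine if and only if $\X$ is countable.
\item Every class of finite VC dimension on $\X$ is CPAC learnable up to encoding by a real machine if and only if $|\X|\leq\aleph_1$. For $\X=\R$, this is equivalent to CH.
\end{enumerate}
\end{theorem}
\begin{proof}
For the right-to-left directions we apply Lemma \ref{lem:trace}. If $\X=\{z_0,z_1,\dots\}$ is countable, let the code of $z_k$ be a self-delimiting description of $k$ and of $\cH_{|\{z_0,\dots,z_k\}}$, followed by zeros. The machine reads the required labelings from the input with the largest index.

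If $|\X|\leq\aleph_1$, fix an injection $\iota:\X\to\R$, and a well-order of $\X$ in which every element has countably many predecessors. For each $x$, list $x$ and its predecessors as $z^x_0=x,z^x_1,z^x_2,\dots$, with repetitions allowed. Let feature $2k$ of $x$ be $\iota(z^x_k)$. Let the odd features record, for each finite sequence $((k_1,y_1),\dots,(k_n,y_n))$ in a fixed computable enumeration, whether $\cH$ realizes $((z^x_{k_1},y_1),\dots,(z^x_{k_n},y_n))$. Given the codes of $x_1,\dots,x_n$, the machine searches for $i$ and $k_1,\dots,k_n$ such that, for every $l$, feature $2k_l$ of $x_i$ equals feature 0 of $x_l$. The search halts, because one of the $x_i$ comes last in the well-order. The odd features of the $x_i$ that is found give the required labelings, and comparing the values of $\iota$ gives a linear order.

For the converse in (b), we may assume $\omega_2\subseteq\X$. Let $\cH$ consist of the indicator functions of the initial segments of $\omega_2$, so $\VC(\cH)=1$. Suppose a real machine learns $\cH$ in the realizable case, and take $n$, $f_j$ and $U_p$ from Lemma \ref{lem:cells}.

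We first dispose of the equality conditions between different instances. Let $F(\alpha)=\{f_j(\alpha):j\in\N\}$. If $\alpha<\omega_2$ has cofinality $\omega_1$, then there is $\beta<\alpha$ such that the countable set $F(\alpha)\cap\bigcup_{\gamma<\alpha}F(\gamma)$ is included in $\bigcup_{\gamma<\beta}F(\gamma)$. By Fodor's lemma, a single $\beta$ works for all $\alpha$ in an unbounded set $Z\subseteq\omega_2$. The set $O=\bigcup_{\gamma<\beta}F(\gamma)$ has size at most $\aleph_1$, and $F(\alpha)\cap F(\alpha')\subseteq O$ for distinct $\alpha,\alpha'\in Z$. Let $\mathcal{A}$ consist of $Z$ and all finite intersections of sets of the forms
\begin{align*}
\{\alpha\in Z:f_j(\alpha)\in I\},\quad\{\alpha\in Z:f_j(\alpha)=f_k(\alpha)\},\quad\{\alpha\in Z:f_j(\alpha)=o\},
\end{align*}
with $I$ a rational interval and $o\in O$. Then every tuple of distinct elements of $Z$ that lies in $U_p$ lies in a product $A_1'\times\dots\times A_n'\subseteq U_p$ with all $A_i'\in\mathcal{A}$. Namely, take a cell around the tuple inside $U_p$, and replace each equality condition between different instances by the two conditions that specify the common value.

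As $|\mathcal{A}|\leq\aleph_1$, some $\eta<\omega_2$ bounds all bounded members of $\mathcal{A}$. Start with $A_1=\dots=A_n=Z$, and treat each $p\in\Y^n$ in turn. Since the $A_i$ are unbounded, we can choose distinct $\alpha_i\in A_i$ above $\eta$, such that those with $p_i=1$ precede those with $p_i=0$. This tuple lies in $R_p$, hence in a product $A_1'\times\dots\times A_n'\subseteq U_p$ as above. Replace $A_i$ by $A_i\cap A_i'$. This member of $\mathcal{A}$ contains $\alpha_i>\eta$, so it is again unbounded. At the end, $A_1\times\dots\times A_n$ is a nonempty subset of every $U_p$, contradicting \eqref{eq:cells}.

For the converse in (a), use the initial segments of $\omega_1$. There are now no equality conditions. So we can take $Z=\omega_1$ and a countable family $\mathcal{A}$, and repeat the last paragraph with $\omega_1$ in place of $\omega_2$.
\end{proof}

In both positive results a single machine serves all classes. Its sample complexity has a computable bound, so it is also a \emph{strong} CPAC learner in Sterkenburg's sense.

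\subsection{Classes of finite Littlestone dimension}
The counterexamples in Theorem \ref{thm:vc} are classes of thresholds, which have infinite Littlestone dimension. We now show that in the realizable case, and below $\aleph_\omega$, no counterexample on a set of reals can have finite Littlestone dimension. The plan is to build every such class from classes on countable domains, by boundedly many applications of the following operations.

\begin{lemma}\label{lem:closure}
\mbox{}
\begin{enumerate}[(a)]
\item A class of VC dimension at most $d$ on a countable domain is $d$-extendable.
\item For $i\in[r]$, let $\cH_i$ be a $d_i$-extendable class on $\X_i$, and let $\pi_i:\X\to\X_i$. Let $b:\Y^r\to\Y$. Then any class of functions of the form $x\mapsto b(h_1(\pi_1(x)),\dots,h_r(\pi_r(x)))$, with $h_i\in\cH_i$, is $(d_1+\dots+d_r)$-extendable.
\item Let $\X$ be partitioned into at most $2^{\aleph_0}$ blocks $\X_u$, each with a $d$-extendable class $\cH_u$. Extend the members of $\cH_u$ by 0 outside $\X_u$. Then $\bigcup_u\cH_u$ is $(d+2)$-extendable.
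\end{enumerate}
\end{lemma}
\begin{proof}
For (a), pick one hypothesis for each realized sample and use Sauer's lemma. For (b), combine the countable classes in the same way; the bounds on the numbers of restrictions multiply.

For (c), we may take the indices $u$ to be infinite binary sequences. Let $\{g_{u,j}\}_{j\in\N}$ witness that $\cH_u$ is $d$-extendable, and put
\begin{align*}
T_k(u):=\{(g_{u,0}(x),\dots,g_{u,k}(x)):x\in\X_u\}.
\end{align*}
Write $u\sim_kv$ if $u$ and $v$ share their first $k$ bits and $T_k(u)=T_k(v)$. Each $\sim_k$ has finitely many equivalence classes, and $\sim_{k+1}$ refines $\sim_k$. For a $\sim_k$-class $W$ and $j\leq k$, let $g_{k,W,j}$ equal $g_{u,j}$ on $\X_u$ for each $u\in W$, and 0 elsewhere. These functions form a countable class $\G$.

Let $Z\subseteq\X$ have finite size $n\geq1$. Given $h\in\cH_u$, choose $j$ such that $g_{u,j}=h$ on $Z\cap\X_u$. Then choose $k\geq j$ such that $\sim_k$ separates $u$ from the indices of all other blocks that meet $Z$. If $W$ is the $\sim_k$-class of $u$, then $g_{k,W,j}=h$ on $Z$. So $\G$ realizes the required samples.

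It remains to count restrictions. Any two of the sets $Z_W=Z\cap\bigcup_{u\in W}\X_u$ are nested or disjoint, so there are at most $2n-1$ distinct nonempty ones. Fix one, say $Z'$, and consider finitely many $g_{k,W,j}$ with $Z_W=Z'$. Let $k^*$ be the largest $k$ among them, and pick $u$ in a corresponding $W$. Each $x\in Z'$ lies in a block $\X_v$ with $T_{k^*}(v)=T_{k^*}(u)$. So there is $\tilde x\in\X_u$ with $g_{v,j}(x)=g_{u,j}(\tilde x)$ for all $j\leq k^*$. The restriction to $Z$ of each of our functions $g_{k,W,j}$ is therefore determined by the restriction of $g_{u,j}$ to $\{\tilde x:x\in Z'\}$, which leaves at most $(n+1)^d$ possibilities. As this holds for every finite selection, it holds for all functions with $Z_W=Z'$. Hence $|\G_{|Z}|\leq1+(2n-1)(n+1)^d\leq(n+1)^{d+2}$.
\end{proof}

The next lemma is a form of the definability of types in stability theory \citep{She90}. Let the \emph{rank} $\rho(h)$ of $h\in\cH$ be the least value of $\Ldim(\cH_S)$ over the samples $S$ that $h$ fits, and call a sample that attains it a \emph{base} of $h$. By a \emph{submodel} we mean an elementary submodel of $(H(\theta),\in)$, for a sufficiently large regular $\theta$. A class is \emph{closed} if it is closed in the product topology.

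\begin{lemma}\label{lem:proj}
Let $\Ldim(\cH)<\infty$.
\begin{enumerate}[(a)]
\item If $S$ is a base of $g$, then $\rho(h)<\rho(g)$ for every other $h\in\cH_S$. In particular, $|\cH|\leq|\X|+\aleph_0$.
\item Let $\cH$ be closed, and let $M$ be a submodel with $\X,\cH\in M$. Then for every $h\in\cH\setminus M$ there is $h'\in\cH\cap M$ that agrees with $h$ on $\X\cap M$ and has $\rho(h')>\rho(h)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), take $x$ with $h(x)\neq g(x)$. By minimality, $\cH_{S,(x,g(x))}$ still has dimension $\rho(g)$. By Fact \ref{fact:ldim}(a), $\cH_{S,(x,h(x))}$ has smaller dimension. It follows that no two hypotheses share a base, which gives the bound on $|\cH|$.

For (b), among the samples with instances in $M$ that $h$ fits, choose $S$ with least $r=\Ldim(\cH_S)$. Then $S\in M$. Every finite $Z\subseteq\X$ in $M$ has a labeling $S'$ with $\Ldim(\cH_{S,S'})=r$, namely its labeling by $h$. By elementarity, every finite $Z\subseteq\X$ has such a labeling. By Fact \ref{fact:ldim}(a), these labelings are all restrictions of one function $h'$, where $h'(x)$ is the unique $y$ with $\Ldim(\cH_{S,(x,y)})=r$. This function agrees with $h$ on $\X\cap M$. It lies in $M$ because it is definable from $S$ and $\cH$, and in $\cH$ because $\cH$ is closed. Every sample $S'$ that $h'$ fits has $\Ldim(\cH_{S'})\geq\Ldim(\cH_{S,S'})=r$, so $S$ is a base of $h'$. Since $h\neq h'$, part (a) applies.
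\end{proof}

\begin{theorem}\label{thm:ldim}
Let $|\X|\leq2^{\aleph_0}$ and $|\X|<\aleph_\omega$. Then every class of finite Littlestone dimension on $\X$ is CPAC learnable up to encoding in the realizable case, by a Turing machine.
\end{theorem}
\begin{proof}
By Fact \ref{fact:first}, it suffices to find numbers $D(k,d)$ such that, if $|\X|\leq\aleph_k\leq2^{\aleph_0}$ and $\Ldim(\cH)\leq d$, then $\cH$ is $D(k,d)$-extendable. We use induction on $k$. The case $k=0$ is Lemma \ref{lem:closure}(a), so let $k\geq1$.

We first arrange that both the class and its dual are closed. Replace $\cH$ by its closure, which realizes the same samples. Let $\X^*$ be the closure of the dual class in $\Y^\cH$. We claim that each $\xi\in\X^*$ is a continuous function on $\cH$. Suppose $\xi$ is discontinuous at $h$. Alternately choose $x_n\in\X$ such that evaluation at $x_n$ agrees with $\xi$ on $h,h_1,\dots,h_{n-1}$, and $h_n\in\cH$ that agrees with $h$ on $x_1,\dots,x_n$ but has $\xi(h_n)\neq\xi(h)$. Then $h_n(x_m)=\xi(h)$ iff $m\leq n$, contradicting Fact \ref{fact:ldim}(b).

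Now view $\cH$ as a class on $\X^*$, by $h(\xi):=\xi(h)$. By the claim, this class is a continuous image of a compact space, so it is closed. Its Littlestone dimension is unchanged, because a tree is witnessed by finitely many hypotheses, and on these each $\xi$ agrees with some $x\in\X$. Lemma \ref{lem:proj}(a), applied to $\cH$ on $\X$ and then to $\X^*$ on $\cH$, gives $|\cH|,|\X^*|\leq\aleph_k$. By Lemma \ref{lem:closure}(b), we may replace $\X$ by $\X^*$. Let $e$, depending only on $d$, bound the Littlestone dimensions of $\cH$ and its dual.

Take a continuous increasing chain $(M_\alpha)_{\alpha<\omega_k}$ of submodels of size $\aleph_{k-1}$, with $\X,\cH\in M_0$, whose union includes $\X\cup\cH$. The \emph{level} of an instance or hypothesis is the least $\alpha$ such that it lies in $M_\alpha$. By continuity, every level is 0 or a successor. For $h$ of level $\alpha+1$, let $h'$ be given by Lemma \ref{lem:proj}(b) for $M_\alpha$. For $x$ of level $\alpha+1$, define $x'$ in the same way from the dual class. Adjoin a new instance and a new hypothesis, both written $\bot$, with $h(x)=0$ whenever $h$ or $x$ is $\bot$. Put $z'=\bot$ if $z=\bot$ or $z$ has level 0. Write $z^{(i)}$ for the result of applying $z\mapsto z'$ to $z$ a total of $i$ times. Ranks lie in $\{0,\dots,e\}$ and strictly increase until $\bot$ is reached, so $z^{(e+1)}=\bot$ for all $z$.

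Working modulo 2, define
\begin{align*}
\Delta_h(x):=h(x)+h'(x)+h(x')+h'(x').
\end{align*}
This is 0 if $h$ or $x$ is $\bot$. It is also 0 if $h$ and $x$ have different levels. Indeed, if $h$ has level $\alpha+1$ and $x$ has lower level, then $x\in M_\alpha$, and $x'$ is in $M_\alpha$ or is $\bot$. So $h$ and $h'$ agree on both. The opposite case is symmetric.

Partition the instances by level, with $\{\bot\}$ as a further block. There are at most $\aleph_k\leq2^{\aleph_0}$ blocks, each of size at most $\aleph_{k-1}$, and each $\Delta_h$ vanishes outside a single block. By Fact \ref{fact:ldim}(c), the class of all $\Delta_h$ has Littlestone dimension at most some $e'$ that depends only on $d$. By the induction hypothesis on each block and Lemma \ref{lem:closure}(c), this class is $(D(k-1,e')+2)$-extendable. Finally, telescoping in both indices gives
\begin{align*}
h(x)=\sum_{i=0}^{e}\sum_{j=0}^{e}\Delta_{h^{(i)}}\big(x^{(j)}\big)\pmod2.
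\end{align*}
By Lemma \ref{lem:closure}(b), we can take $D(k,d)=(e+1)^2(D(k-1,e')+2)$.
\end{proof}

\section{Independence and sample complexity}\label{sec:indep}

\subsection{Independence}
Theorem \ref{thm:vc}(b) already gives a statement that is independent of ZFC. But that statement quantifies over all classes on $\R$, and its counterexample comes from a well-order. We now obtain independence for one explicit class.

Let $C=\{0,1\}^\N$, with coordinatewise addition modulo 2. We write $\mu$ for the uniform measure on $C$ and on its powers. Cut $\N$ into consecutive intervals of lengths $1,2,3,\dots$. For $t\in C$, let $\lambda(t)$ be the largest $k$ such that $t$ vanishes on the $k$-th interval, and let $\lambda(t)=0$ if there is no largest such $k$. For $a\in C^n$, let $p(a)\in\Y^n$ consist of the $n$ least significant binary digits of $\lambda(a_1+\dots+a_n)$.

The domain consists of all finite tuples over $C\cup\{*\}$ with exactly one entry $*$. For $a\in C^n$, let $a_{-i}$ be the instance obtained by replacing the $i$-th entry of $a$ by $*$. Define
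\begin{align*}
h_a(x)=\begin{cases}
p(a)_i&\textrm{if }x=a_{-i}\textrm{ for some }i\in[n]\\
0&\textrm{otherwise,}
\end{cases}
\end{align*}
and let $\Hsum:=\{h_a:n\geq1,\ a\in C^n\}$. The map $(a,x)\mapsto h_a(x)$ is Borel, and each $h_a$ has finitely many positive instances. Any two distinct positive instances determine $a$. So an online learner that predicts 0 on unseen instances, until it knows $a$, makes at most two mistakes. Hence $\VC(\Hsum)\leq\Ldim(\Hsum)\leq2$.

The difficulty for a machine is that the labels depend on all entries of $a$, whereas every feature is a function of an instance from which one entry is missing. The following notion captures what can be expressed by such features. For $a,b\in C^n$ and $I\subseteq[n]$, let $(a,b)_I$ have the entries of $b$ at the positions in $I$, and those of $a$ elsewhere. Call a Borel set $E\subseteq C^n$ \emph{box-closed} if for all $a,b$,
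\begin{align*}
(a,b)_I\in E\textrm{ for all nonempty }I\quad\Longrightarrow\quad a\in E.
\end{align*}
Finite intersections of box-closed sets are box-closed.

\begin{example}\label{ex:box}
Let $f,g:C^n\to\R$ be Borel, where $f$ does not depend on the $i$-th entry and $g$ does not depend on the $l$-th. The preimage under $f$ of an interval is box-closed, as one sees from $I=\{i\}$. The set $\{a:f(a)=g(a)\}$ is box-closed too. For $i=l$ the reason is the same. For $i\neq l$, write $f_I$ and $g_I$ for the values at $(a,b)_I$. If $f_I=g_I$ for all nonempty $I$, then
\begin{align*}
f_\emptyset=f_{\{i\}}=g_{\{i\}}=g_{\{i,l\}}=f_{\{i,l\}}=f_{\{l\}}=g_{\{l\}}=g_\emptyset.
\end{align*}
\end{example}

No box-closed set of positive measure excludes a labeling. The first step of the proof is the argument of \citet{BNS92}, and the second is a version of Steinhaus's theorem on sumsets.

\begin{lemma}\label{lem:measure}
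If $E\subseteq C^n$ is box-closed and $\mu(E)>0$, then $\mu\{a\in E:p(a)=q\}>0$ for every $q\in\Y^n$.
\end{lemma}
\begin{proof}
Let $a$ and $b$ be independent and uniform. Applying the Cauchy--Schwarz inequality once in each of the $n$ positions shows that, with probability at least $\mu(E)^{2^n}$, all $2^n$ tuples $(a,b)_I$ lie in $E$. So we can fix $b$ such that
\begin{align*}
E':=\{a:(a,b)_I\in E\textrm{ for all nonempty }I\}
\end{align*}
has positive measure. As $E$ is box-closed, $E'\subseteq E$. Grouping the sets $I$ by their least element, we have $E'=E_1\cap\dots\cap E_n$, where membership in the Borel set $E_i$ does not depend on the $i$-th entry.

For independent uniform $a_1,\dots,a_{n-1}$ and for $t\in C$, put
\begin{align*}
a(t):=(a_1,\dots,a_{n-1},\,t+a_1+\dots+a_{n-1}),\qquad w(t):=\mathrm{Prob}[a(t)\in E'].
\end{align*}
Then $\mu\{a\in E':a_1+\dots+a_n\in T\}=\int_Tw\,d\mu$ for all Borel $T\subseteq C$. For fixed $t$, any $n-1$ entries of $a(t)$ are independent and uniform. Hence
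\begin{align*}
|w(t)-w(t+s)|\leq\sum_{i=1}^n\mu\big(E_i\mathbin{\triangle}(E_i+(0,\dots,0,s))\big).
\end{align*}
The right side tends to 0 as $s\to0$, by continuity of translation in $L^1$. So $w$ is continuous. Since $\int w\,d\mu>0$, there is a finite string $\sigma$ such that $w(t)>0$ for all $t$ extending $\sigma$.

Choose $k$ whose $n$ least significant digits are $q$, and so large that the $k$-th interval lies beyond $\sigma$. The set of $t$ that extend $\sigma$ and have $\lambda(t)=k$ has measure $2^{-|\sigma|-k}\prod_{l>k}(1-2^{-l})>0$. The integral of $w$ over this set is therefore positive.
\end{proof}

The functions supplied by Lemma \ref{lem:cells} need not be measurable, and this is where forcing comes in. \emph{Adding $\kappa$ random reals} means forcing with the measure algebra of $C^\kappa$, which yields a generic sequence $(r_\alpha)_{\alpha<\kappa}$ in $C$. We use the following standard facts (see \citealp{Kun84}). Every condition is given by a Borel set that depends on countably many coordinates. Every name for a sequence of reals is given by a ground-model Borel function of countably many of the $r_\alpha$. And a condition forces a Borel property of countably many $r_\alpha$ precisely if almost all its points have that property.

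\begin{proposition}\label{prop:random}
After adding at least $\aleph_{2m}$ random reals, no real machine succeeds for $\Hsum$ with $m$ examples, under any encoding.
\end{proposition}
\begin{proof}
Let $n=2m$ and $\kappa\geq\aleph_n$. If the claim fails, then by Lemma \ref{lem:cells} some condition $B$ forces that certain functions $f_j$ and unions of cells $U_p$ satisfy \eqref{eq:cells}. The lists of definitions of the cells that make up the $U_p$ are coded by a single real. Choose a countable $J_0\subseteq\kappa$ on which $B$ and the name of this real depend.

Choose disjoint $K_1,\dots,K_n\subseteq\kappa\setminus J_0$ with $|K_i|=\aleph_i$. For $\alpha\in K_1\times\dots\times K_n$, the instance $(r_{\alpha_1},\dots,r_{\alpha_n})_{-i}$ does not involve $\alpha_i$. The sequence of values of the $f_j$ at this instance is given by a Borel function of the coordinates in a countable set $J_i(\alpha)$. We choose this function and this set depending only on $i$ and the $\alpha_l$ with $l\neq i$.

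By Kuratowski's free set argument, there is an $\alpha$ with $\alpha_i\notin J_i(\alpha)$ for all $i$. Namely, choose $\alpha_n,\alpha_{n-1},\dots,\alpha_1$ in this order. When $\alpha_{i+1},\dots,\alpha_n$ are fixed, the union of the sets $J_i(\alpha)$ over all choices of $\alpha_1,\dots,\alpha_{i-1}$ has size at most $\aleph_{i-1}$, so we can pick $\alpha_i\in K_i$ outside it.

Fix this $\alpha$. Write $a\in C^n$ for the coordinates at $\alpha_1,\dots,\alpha_n$, and $z$ for the remaining coordinates in $J_0\cup\bigcup_iJ_i(\alpha)$. The condition $B$ and the lists of cells depend only on $z$. Each value $f_j(a_{-i})$ is given by a Borel function $F_{i,j}(a,z)$ that does not depend on $a_i$. The hypothesis $h_a$ witnesses that $(a_{-1},\dots,a_{-n})\in R_{p(a)}$. So $B$ forces that this tuple lies in $U_{p(a)}$, and that it does not lie in all $U_q$. Expressed through the $F_{i,j}$ and the lists of cells, this is a Borel property of $(a,z)$. It therefore holds for almost all $(a,z)$ with $z\in B$. By Fubini's theorem we can fix $z$, in the ground model, such that it holds for almost all $a$.

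Let $V_q$ be the set of $a\in C^n$ for which the numbers $F_{i,j}(a,z)$ satisfy one of the cell definitions listed for $U_q$. By Example \ref{ex:box}, $V_q$ is a countable union of box-closed sets. By the choice of $z$, almost every $a$ lies in $V_{p(a)}$, while $\bigcap_qV_q$ is null.

Start with $E=C^n$, and treat each $q\in\Y^n$ in turn. By Lemma \ref{lem:measure}, $E\cap V_q$ has positive measure. So one of the box-closed sets that make up $V_q$ meets $E$ in positive measure. Replace $E$ by this intersection, which is again box-closed. At the end we have a subset of $\bigcap_qV_q$ of positive measure, a contradiction.
\end{proof}

\begin{theorem}\label{thm:indep}
\mbox{}
\begin{enumerate}[(a)]
\item If $2^{\aleph_0}<\aleph_\omega$, then $\Hsum$ is CPAC learnable up to encoding in the realizable case, by a Turing machine. Under CH it is also CPAC learnable up to encoding in the agnostic case, by a real machine.
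\item After adding at least $\aleph_\omega$ random reals, $\Hsum$ is not CPAC learnable up to encoding, even in the realizable case and by a real machine.
\end{enumerate}
Hence both learnability statements in (a) are independent of ZFC, provided ZFC is consistent.
\end{theorem}
\begin{proof}
The domain has size $2^{\aleph_0}$, so (a) follows from Theorems \ref{thm:ldim} and \ref{thm:vc}(b). A learner succeeds with $m$ examples for some $m$, so (b) follows from Proposition \ref{prop:random}.
\end{proof}

In particular, ZFC does not prove Theorem \ref{thm:ldim} without the bound $\aleph_\omega$. We have not shown that this bound is needed in \emph{every} model with a large continuum.

\begin{question}\label{q:converse}
Does $2^{\aleph_0}>\aleph_\omega$ imply that some class of finite Littlestone dimension on $\R$ is not CPAC learnable up to encoding in the realizable case?
\end{question}

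\subsection{Sample complexity}
Below $\aleph_\omega$, the size of the continuum can show up in the number of examples that an algorithm needs. For unrestricted learners of $\Hsum$, at $\epsilon=\delta=1/8$, this number is bounded by an absolute constant.

\begin{theorem}\label{thm:sample}
There is a constant $c$ such that the following holds for all $k\geq1$. After adding $\aleph_k$ random reals to a model of CH, the least $m$ for which some machine succeeds for $\Hsum$ with $m$ examples, under some encoding, satisfies $k/2<m\leq ck$. This holds for both kinds of machine.
\end{theorem}
\begin{proof}
The lower bound is Proposition \ref{prop:random}. For the upper bound we only use that $2^{\aleph_0}=\aleph_k$ in this model.

We need a variant of the construction of \citet{Kur51} and \citet{BHMSY19}. If $|W|\leq\aleph_k$, then there is a countable-to-one map $\tau$ on the finite subsets of $W$ such that $\tau(A)\subseteq A$, $|\tau(A)|\leq k$, and
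\begin{align*}
\tau(A)\subseteq A'\subseteq A\quad\Longrightarrow\quad\tau(A')=\tau(A).
\end{align*}
For $k=0$, let $\tau(A)=\emptyset$. For $k>0$, well-order $W$ in type at most $\omega_k$, and for each $v\in W$ choose such a map $\tau_v$, with parameter $k-1$, for the set of predecessors of $v$. Put $\tau(\emptyset)=\emptyset$, and otherwise $\tau(A)=\{v\}\cup\tau_v(A\setminus\{v\})$ for $v=\max A$. The required properties pass from the $\tau_v$ to $\tau$, since $v$ is also the maximum of $\tau(A)$.

Take $W=C$, and partition the instances by the value of $\tau$ on their set of entries other than $*$. The blocks are countable. Let $a\in C^n$ have set of entries $A$. For all but at most $k$ indices $i$, the entries of $a_{-i}$ still include $\tau(A)$, so that $a_{-i}$ lies in the block of $\tau(A)$. Thus the positive instances of $h_a$ consist of those in one block, together with at most $k$ others.

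By Lemma \ref{lem:closure}(a) and (c), the restrictions of the $h_a$ to single blocks form a 4-extendable class. Let the countable class $\G_1$ witness this. Identify the domain with a set of reals, and let $\G_2$ consist of the unions of at most $k$ rational intervals. This countable class has VC dimension at most $2k$, and realizes every sample realized by a set of at most $k$ instances. So the countable class $\G$ of unions of a member of $\G_1$ and a member of $\G_2$ realizes every sample realized by $\Hsum$. If $\G$ shatters $N\geq2k$ instances, then Sauer's lemma gives $2^N\leq(N+1)^4(eN/2k)^{2k}$, whence $N=O(k)$. The Turing machine of Fact \ref{fact:first}, applied to $\G$, therefore succeeds with $O(k)$ examples.
\end{proof}

\section{Conclusion and discussion}\label{sec:concl}
We asked whether a good encoding of the instances can always restore the fundamental theorem for computable learners. On countable domains it can, so that the unlearnability of $\Hinit$ and of all similar examples lies in the numbering of the domain. On the real line, and for real machines, it can precisely if CH holds. For classes of finite Littlestone dimension, the weaker assumption $2^{\aleph_0}<\aleph_\omega$ suffices in the realizable case, and the class $\Hsum$ shows that some assumption is needed. A positive answer to Question \ref{q:converse} would make this version of the fundamental theorem equivalent to the solvability of the problem of \citet{BHMSY19}.

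How does this independence compare with the arithmetical independence discussed by \citet{Ste22}? Take a model as in Theorem \ref{thm:indep}(b), and force CH over it by collapsing the continuum to $\aleph_1$ with countable conditions. This adds no reals. The two models therefore have the same natural numbers, machines, instances and distributions, and the same class $\Hsum$. Yet this class is CPAC learnable up to encoding in the second model and not in the first. The disagreement cannot be put down to nonstandard arithmetic. It is the kind of disagreement from which Ben-David et al.\ inferred the absence of a combinatorial dimension, and their argument carries over. A property expressed by quantifying only over instances and hypotheses has the same truth value in both models, so no such property provably characterizes CPAC learnability up to encoding.

The set theory enters through the choice of encoding alone. For a fixed Borel encoding, the statement that a given machine succeeds for $\Hsum$ with $m$ examples is $\Pi^1_1$ in a real parameter, so its truth is preserved by forcing. By Proposition \ref{prop:random}, it is then false. The encodings of Theorem \ref{thm:indep}(a) are thus never Borel, which parallels the observation of \citet{Har19} about the learners of Ben-David et al. So the proposal of \citet{AABLU20} stands for Borel classes with a given Borel encoding. But the finite description of a computable learner does not by itself keep the continuum out of learning theory: in all our positive results the learner is one fixed program, and what depends on the model is whether the instances have codes on which it works.

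\small
\begin{thebibliography}{99}

\bibitem[Ackerman et~al.(2021)]{AADFT21}
N.~Ackerman, J.~Asilis, J.~Di, C.~Freer, and J.-B. Tristan. On computable learning of continuous features. arXiv:2111.14630, 2021.

\bibitem[Agarwal et~al.(2020)]{AABLU20}
S.~Agarwal, N.~Ananthakrishnan, S.~Ben-David, T.~Lechner, and R.~Urner. On learnability with computable learners. In \emph{Proceedings of ALT}, PMLR 117:48--60, 2020.

\bibitem[Alon et~al.(2019)]{ALMM19}
N.~Alon, R.~Livni, M.~Malliaris, and S.~Moran. Private PAC learning implies finite Littlestone dimension. In \emph{Proceedings of STOC}, 2019.

\bibitem[Alon et~al.(2020)]{ABMS20}
N.~Alon, A.~Beimel, S.~Moran, and U.~Stemmer. Closure properties for private classification and online prediction. In \emph{Proceedings of COLT}, 2020.

\bibitem[Babai et~al.(1992)]{BNS92}
L.~Babai, N.~Nisan, and M.~Szegedy. Multiparty protocols, pseudorandom generators for logspace, and time-space trade-offs. \emph{Journal of Computer and System Sciences}, 45:204--232, 1992.

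\bibitem[Ben-David et~al.(2019)]{BHMSY19}
S.~Ben-David, P.~Hrube\v{s}, S.~Moran, A.~Shpilka, and A.~Yehudayoff. Learnability can be undecidable. \emph{Nature Machine Intelligence}, 1:44--48, 2019.

\bibitem[Ben-David et~al.(2026)]{BMM26}
S.~Ben-David, F.~Mansouri, and A.~Mehrotra. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737, 2026.

\bibitem[Blum et~al.(1989)]{BSS89}
L.~Blum, M.~Shub, and S.~Smale. On a theory of computation and complexity over the real numbers. \emph{Bulletin of the American Mathematical Society}, 21:1--46, 1989.

\bibitem[Blumer et~al.(1989)]{BEHW89}
A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth. Learnability and the Vapnik-Chervonenkis dimension. \emph{Journal of the ACM}, 36:929--965, 1989.

\bibitem[Caro(2021)]{Car21}
M.~C. Caro. From undecidability of non-triviality and finiteness to undecidability of learnability. arXiv:2106.01382, 2021.

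\bibitem[Cohen and Shelah(2009)]{CohShe16}
M.~Cohen and S.~Shelah. Stable theories and representation over sets. arXiv:0906.3050, 2009.

\bibitem[Davies(1974)]{Dav74}
R.~O. Davies. Representation of functions of two variables as sums of rectangular functions, I. \emph{Fundamenta Mathematicae}, 85:177--183, 1974.

\bibitem[Delle~Rose et~al.(2023)]{DKRS23}
V.~Delle~Rose, A.~Kozachinskiy, C.~Rojas, and T.~Steifer. Find a witness or shatter: the landscape of computable PAC learning. In \emph{Proceedings of COLT}, 2023. arXiv:2302.04731.

\bibitem[Harrison-Trainor and Akbari(2024)]{HarAkb24}
M.~Harrison-Trainor and S.~Akbari. Computable learning of natural hypothesis classes. arXiv:2407.16663, 2024.

\bibitem[Hart(2019)]{Har19}
K.~P. Hart. Machine learning and the Continuum Hypothesis. arXiv:1901.04773, 2019.

\bibitem[Haussler et~al.(1994)]{HLW94}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115:248--292, 1994.

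\bibitem[Hopkins et~al.(2022)]{HKLM22}
M.~Hopkins, D.~M. Kane, S.~Lovett, and G.~Mahajan. Realizable learning is all you need. In \emph{Proceedings of COLT}, 2022.

\bibitem[Jech(2003)]{Jec03}
T.~Jech. \emph{Set Theory}. Springer, third edition, 2003.

\bibitem[Kattermann and Krapp(2025)]{KatKra25}
D.~Kattermann and L.~S. Krapp. Recursively enumerably representable classes and computable versions of the fundamental theorem of statistical learning. arXiv:2511.02644, 2025.

\bibitem[Kunen(1984)]{Kun84}
K.~Kunen. Random and Cohen reals. In \emph{Handbook of Set-Theoretic Topology}, pages 887--911. North-Holland, 1984.

\bibitem[Kuratowski(1951)]{Kur51}
C.~Kuratowski. Sur une caract\'erisation des alephs. \emph{Fundamenta Mathematicae}, 38:14--17, 1951.

\bibitem[Littlestone(1988)]{Lit88}
N.~Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \emph{Machine Learning}, 2:285--318, 1988.

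\bibitem[Shelah(1990)]{She90}
S.~Shelah. \emph{Classification Theory and the Number of Non-Isomorphic Models}. North-Holland, second edition, 1990.

\bibitem[Sterkenburg(2022)]{Ste22}
T.~F. Sterkenburg. On characterizations of learnability with computable learners. In \emph{Proceedings of COLT}, PMLR 178:3365--3379, 2022.

\end{thebibliography}

\end{document}
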